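# The Cost of Pooling for the Global Minimum-Variance Portfolio under Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor with several sub-periods of returns can pool them and optimise once, or optimise in each sub-period and average the portfolios. For the global minimum-variance portfolio (GMVP), the two procedures agree to first order in the covariance error. We show that they converge at different rates when the tail index $\kappa$ lies in $(2,4)$. With $p$ assets and $n$ observations, the best worst-case relative regret of any function of the pooled sample mean and covariance has order $(p/n)^{(\kappa-2)/2}$, even when the true covariance is well conditioned. An inverse-variance average of ordinary sub-period portfolios attains $(p/n)^{2(\kappa-2)/\kappa}$, which no rule can improve. It needs no truncation, median or symmetry assumption, and loses no logarithmic factor. The upper bounds come from a regret formula that remains valid without fourth moments. For Student-$t$ returns we obtain the exact constants, and two sub-periods already suffice to beat every pooled rule in the worst case.

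**Keywords:** Global minimum-variance portfolio, Heavy-tailed returns, Sample splitting, Matrix harmonic mean, Minimax regret

**JEL Classification:** C13, C58, G11

## 1 Introduction

The usual route from returns to a minimum-variance portfolio passes through the sample covariance matrix. The matrix may be shrunk or otherwise cleaned, and is then handed to an optimiser. Fonseca (2026) describes the first-order response of the GMVP to an error in this matrix. For tail index $\kappa\in(2,4)$ and a fixed number of assets, that paper concludes that attention to the decision improves constants and leaves the rate unchanged.

The first-order response is linear, so it commutes with averaging. Cut the sample into $K$ sub-periods. Averaging the $K$ covariance matrices and then optimising gives the same first-order displacement as optimising $K$ times and then averaging the portfolios. We ask whether the order of these two operations matters under heavy tails. If it does, can any treatment of the pooled matrix recover what pooling has lost?

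The order changes the rate, and the loss cannot be recovered. Matrix inversion limits the influence of an extreme observation, and it does so sooner in a shorter window. Once that observation has been added into a pooled matrix, its contribution can be confused with true covariance.

**Contributions.** Regret is measured as a share of the portfolio's variance.

1. **A regret formula without fourth moments** (Theorem 4.3). We identify the variance and bias of the $K$-period average, with a non-asymptotic remainder. The case $K=1$ is the usual plug-in portfolio.
2. **A barrier for pooled rules** (Theorem 5.1). Every function of the pooled mean and covariance has worst-case regret at least $c(p/n)^{(\kappa-2)/2}$. The plug-in attains this order.
3. **Optimality of averaging** (Theorem 5.2). With $K\asymp(n/p)^{1-2/\kappa}$, the average has regret $O((p/n)^{2(\kappa-2)/\kappa})$, the minimax order. At $\kappa=3$ the exponent rises from $1/2$ to $2/3$.
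4. **Exact constants** (Proposition 6.1). For Student-$t$ returns in high dimension, the plug-in is asymptotically minimax among pooled rules. Splitting multiplies its regret by $K^{-(4-\kappa)/2}$.

**Organisation.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 derives the regret formula, and Section 5 proves the separation. Section 6 treats Student and skew-$t$ returns. Sections 7 and 8 discuss the results and conclude.

## 2 Background and related work

### 2.1 Estimation error in minimum-variance portfolios

El Karoui (2013) and Kan and Lassance (2024) study the out-of-sample risk of plug-in portfolios under elliptical laws, notably when $p$ is proportional to $n$. They show that fat tails make it worse. Our formula concerns small $p/n$ and needs no ellipticity.

One can also bound regret through the operator-norm error of the sample covariance, as in Fonseca (2026). That error contains the largest squared Mahalanobis length divided by $n$ (see Tikhomirov 2018). For Student returns this term has order $pn^{2/\kappa-1}$, so the route gives nothing once $p\ge n^{1-2/\kappa}$. Our bounds need only $n\ge Cp$.

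### 2.2 Averaging over subsamples

Michaud (1998) averages portfolios over resampled data, and Birge (2023) averages subsample solutions of stochastic programmes, including portfolio problems. The matrix behind our rule is the harmonic mean of sample covariances. Lodhia, Levin and Levina (2019) study it for Gaussian data and find a constant-factor gain in operator norm. In their setting the pooled covariance is sufficient, so a function of it does at least as well.

In regular problems, averaging over subsamples matches the full-sample estimator to first order (Rosenblatt and Nadler 2016). In homoscedastic regression it never does better (Dobriban and Sheng 2021). In isotonic regression it can improve the pointwise rate, but it then worsens the worst-case risk (Banerjee, Durot and Sen 2019). Here the worst-case rate itself improves.

### 2.3 Robust estimation below four moments

Cherapanamjeri et al. (2022) determine the minimax error for a mean when the marginals have $\kappa/2<2$ moments. Our optimal rate is the square of theirs. We do not regard that exponent as the new point, and our lower bound over all rules uses a rare-event construction of the same kind.

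The GMVP is a misspecified least-squares problem in which both the covariates and the noise may lack fourth moments. The optimal regression rates of Tajdini et al. (2026) require a correctly specified model, bounded conditional noise moments and covariates with fourth moments. Theorem 4.1 of Oliveira and Resende (2023) does apply, with an estimator that is not computationally efficient. It involves the Rademacher complexity of the untruncated products of noise and covariates. For Student returns, the largest observation alone makes the resulting bound at least of order $pn^{4/\kappa-2}$. Theorem 5.2 improves this by the factor $p^{4/\kappa-1}$, in closed form.

## 3 Setup and the regret object

Let $r_1,\dots,r_n$ be independent copies of $r\in\mathbb R^p$, $p\ge2$, with mean $\mu$ and covariance $\Sigma\succ0$. Fix $\kappa\in(2,4)$ and $L\ge4$. The class $\mathcal P$ consists of the laws satisfying
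$$
\mathbb P\big(|x^\top(r-\mu)|>t\sqrt{x^\top\Sigma x}\big)\le(L/t)^\kappa\qquad(x\in\mathbb R^p,\ t>0).\tag{1}
$$
Constants $c,C,C_0$, and those implicit in $O(\cdot)$, depend only on $\kappa$ and $L$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

The GMVP is $w=V\Sigma^{-1}\mathbf 1$, with variance $V=(\mathbf 1^\top\Sigma^{-1}\mathbf 1)^{-1}$. The *relative regret* of a portfolio $x$ with $\mathbf 1^\top x=1$ is
$$
\ell(x)=\frac{x^\top\Sigma x-V}{x^\top\Sigma x}\in[0,1).
$$
This equals $\mathcal R/(V+\mathcal R)$, where $\mathcal R$ is the regret of Fonseca (2026).

A *pooled rule* is a portfolio that is a measurable function of the full-sample mean and covariance matrix. It may depend on $n$, $p$, $\kappa$ and $L$.

Take $K$ disjoint blocks of $m=\lfloor n/K\rfloor$ observations. Let $\widehat\Sigma_k$ be the centred sample covariance of block $k$, with divisor $m$. Let $\widehat w^{(k)}$ be its GMVP and $\widehat V_k$ the in-sample variance of that portfolio. The *split portfolio* is
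$$
\widehat w_K=\frac{\sum_k\widehat V_k^{-1}\widehat w^{(k)}}{\sum_k\widehat V_k^{-1}}
=\frac{H_K^{-1}\mathbf 1}{\mathbf 1^\top H_K^{-1}\mathbf 1},
\qquad H_K=\Big(\frac1K\sum_{k=1}^K\widehat\Sigma_k^{-1}\Big)^{-1}.
$$
If some $\widehat\Sigma_k$ is singular, use the second expression with $H_K=I$. The pooled plug-in is $\widehat w_1$.

Throughout,
$$
\gamma=\frac{\kappa-2}{2}\in(0,1),\qquad \eta=(p/m)^\gamma,\qquad \varepsilon=(\eta+p^{-\gamma})^{1/2}.
$$
In Section 4 we assume, for a sufficiently large $C_0$, that
$$
m\ge C_0(p+\log K).\tag{2}
$$
Note that $1/m\le m^{-\gamma}\le\varepsilon^2\eta$ and $\sqrt\eta\le\varepsilon\le\sqrt2$.

Put $X=\Sigma^{-1/2}(r-\mu)$, $u=\Sigma^{1/2}w/\sqrt V$ and $\Pi=I-uu^\top$. Then $|u|=1$, and $\xi=u^\top X$ is the standardised return of the GMVP.

Since $\Sigma w=V\mathbf 1$, every portfolio satisfies $u^\top\Sigma^{1/2}x=\sqrt V$. Hence $\ell(x)$ is the squared sine of the angle between $\Sigma^{1/2}x$ and $u$. With $Q_k=\Sigma^{1/2}\widehat\Sigma_k^{-1}\Sigma^{1/2}$ and $\bar Q=K^{-1}\sum_kQ_k$, this gives
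$$
\ell(\widehat w_K)=\frac{|\Pi\bar Qu|^2}{|\bar Qu|^2}\le|\bar Qu-u|^2.\tag{3}
$$

## 4 The regret formula

To handle centring, let $Y=(1,X)\in\mathbb R^{p+1}$, so that $\mathbb EYY^\top=I$. Write
$$
q=|Y|^2/m,\qquad h(x)=\frac{x}{1+x},\qquad\varphi(x)=\frac{x}{(1+x)^2}=h(x)\big(1-h(x)\big).
$$
We begin with three consequences of (1). The third is the small-ball argument of Koltchinskii and Mendelson (2015).

**Lemma 4.1 (Tail facts).** *Let $a,v\in\mathbb R^{p+1}$ be unit vectors and let $Y_i$ be independent copies of $Y$. Then:*

1. $\mathbb E\big[|a^\top Y|\,|v^\top Y|\,h(q)\big]\le C\eta$;
2. $m\,\mathbb E\min\{1,(v^\top Y)^2/m\}^2\le Cm^{-\gamma}$;
3. *for some $c_0=c_0(\kappa,L)>0$, $\ m^{-1}\sum_{i<m}Y_iY_i^\top\succeq c_0I$ with probability at least $1-e^{-cm}$.*

*Proof.* By (1), the variable $U=(v^\top Y)^2$ satisfies
$$
\mathbb P(U>t)\le Ct^{-1-\gamma}\qquad(t>0).\tag{4}
$$
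Thus $\mathbb E(U-t)_+\le Ct^{-\gamma}$. By convexity, the same holds for the coordinate average $U'=|Y|^2/(p+1)$. Since $\mathbb P(U'>2t)\le\mathbb E(U'-t)_+/t$, both $U'$ and $\max\{U,U'\}$ satisfy (4).

Any nonnegative $U$ satisfying (4) obeys
$$
\mathbb E\min\{U,U^2/s\}\le C\int_0^s\frac{2t}{s}\,t^{-1-\gamma}dt+C\int_s^\infty t^{-1-\gamma}dt\le Cs^{-\gamma}.
$$
Apply this to $\max\{U,U'\}$ with $s=m/(p+1)$. This gives part 1 for $a=v$, and Cauchy–Schwarz gives the general case. Applying it to $U$ with $s=m$ gives part 2.

For part 3, $v^\top Y$ has second moment one and a bounded moment of order $(2+\kappa)/2>2$. Hölder's inequality gives $\mathbb P(|v^\top Y|>1/2)\ge c$ for every $v$. The sets $\{y:|v^\top y|>1/2\}$ have VC dimension $O(p)$, so their empirical frequencies have expected uniform error $O(\sqrt{p/m})$. Now use (2) and the bounded-differences inequality. With probability at least $1-e^{-cm}$, every $v$ has at least $cm$ indices $i<m$ with $|v^\top Y_i|>1/2$. ∎

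Let $S=m^{-1}\sum_{i\le m}Y_iY_i^\top$ and $R=(S+I/m)^{-1}$. The ridge term is only a device for the proof. Define
$$
B=\mathbb E[YY^\top h(q)],\qquad D=\mathbb E[YY^\top\varphi(q)].
$$
Both have norm $O(\eta)$ by Lemma 4.1. The next proof uses the leave-one-out resolvent method of random matrix theory (Bai and Silverstein 2010). It needs no upper bound on $\|S\|$.

**Lemma 4.2 (Two moments of the inverse).** *In operator norm,*
$$
\mathbb ER-I=B+O(\varepsilon\eta),\qquad\mathbb E(R-I)^2=D+O(\varepsilon\eta).
$$
*For unit vectors $a,v$, both $a^\top Rv$ and $|(R-I)v|^2$ have variance $O(\varepsilon^2\eta)$.*

*Proof.* Take $Y=Y_m$ and let $R_0=(S-YY^\top/m+I/m)^{-1}$, which is independent of $Y$. Put $\Lambda=1+\|R_0\|\le1+m$. By Lemma 4.1(3), every fixed moment of $\Lambda$ is $O(1)$.

Let $q_j=Y^\top R_0^jY/m$, so that $q_1\le\Lambda q$ and $q_2\le\Lambda q_1$. The Sherman–Morrison formula gives
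$$
R=R_0-zz^\top,\qquad z=\frac{R_0Y}{\sqrt{m(1+q_1)}},\qquad|z|^2\le\Lambda.\tag{5}
$$

**Step 1: the effect of one observation.** Let $F(R)$ denote $a^\top Rv$ or $|(R-I)v|^2$. By (5), $F(R_0)-F(R)$ equals, respectively,
$$
(a^\top z)(v^\top z)\qquad\text{or}\qquad2(v^\top z)\,z^\top(R_0-I)v-|z|^2(v^\top z)^2.
$$
Its absolute value is also at most $2\Lambda^2$. Hence
$$
|F(R)-F(R_0)|\le C\Lambda^3\sum_{j=1}^3\min\{1,(a_j^\top Y)^2/m\},
$$
where the $a_j$ are unit vectors along $R_0a$, $R_0v$ and $R_0(R_0-I)v$.

Taking expectations, first over $Y$, shows that $\mathbb ER^j-\mathbb ER_0^j=O(1/m)$ for $j=1,2$. The Efron–Stein inequality and Lemma 4.1(2) give
$$
\operatorname{Var}F(R)\le m\,\mathbb E\big(F(R)-F(R_0)\big)^2\le Cm^{-\gamma}\le C\varepsilon^2\eta.
$$

**Step 2: two identities.** Put $\psi=q_2/(1+q_1)^2$. From (5),
$$
RY=(1-h(q_1))R_0Y,\qquad R^2Y=(1-h(q_1))R_0^2Y-\psi R_0Y.
$$
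Exchangeability gives $\mathbb E[R^jYY^\top]=\mathbb E[R^jS]=\mathbb ER^{j-1}-\mathbb ER^j/m$. Independence gives $\mathbb E[R_0^jYY^\top]=\mathbb ER_0^j$. With Step 1, the case $j=1$ reads
$$
\mathbb ER-I=\mathbb E[R_0YY^\top h(q_1)]+O(1/m).\tag{6}
$$
The case $j=2$ reads
$$
\mathbb ER^2-\mathbb ER=\mathbb E[R_0^2YY^\top h(q_1)]+\mathbb E[R_0YY^\top\psi]+O(1/m).
$$
Subtracting (6),
$$
\mathbb E(R-I)^2=\mathbb E[(R_0-I)R_0YY^\top h(q_1)]+\mathbb E[R_0YY^\top\psi]+O(1/m).\tag{7}
$$

We have $h(q_1)\le\Lambda h(q)$ and $\psi\le\Lambda^2h(q)$. Lemma 4.1(1), applied conditionally on $R_0$, shows that (7) is $O(\eta)$. By Step 1, so is $\mathbb E(R_0-I)^2$. Cauchy–Schwarz then gives, for every fixed $y$,
$$
\mathbb E\big[\Lambda^2|(R_0-I)y|\big]\le C\sqrt\eta\,|y|.\tag{8}
$$

**Step 3: removing $R_0$.** Multiply (6) and (7) by $a^\top$ on the left and $v$ on the right. By Lemma 4.1(1) and (8) with $y=a$, the first term of (7) is $O(\eta^{3/2})$. For the same reason, replacing the leading factor $R_0$ by $I$ in the other two expectations costs $O(\eta^{3/2})$.

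It remains to replace the scalar weights. Put $\zeta=|(R_0-I)Y|/|Y|$. Then $|q_1-q|\le\zeta q$, so
$$
|\varphi(q_1)-\varphi(q)|\le|h(q_1)-h(q)|\le\zeta h(q).
$$
Moreover,
$$
|\psi-\varphi(q_1)|=\frac{|q_2-q_1|}{(1+q_1)^2}\le2\Lambda^2\zeta h(q).
$$
For $\zeta\le1/2$, this follows from $|q_2-q_1|\le\Lambda\zeta q$ and $q_1\ge q/2$. For $\zeta>1/2$, it follows from $|q_2-q_1|\le\Lambda q_1$ and $h(q_1)\le\Lambda h(q)$.

Now condition on $Y$. By (8), $\mathbb E[\Lambda^2\zeta\mid Y]\le C\sqrt\eta$. Lemma 4.1(1) shows that replacing $h(q_1)$ by $h(q)$, and $\psi$ by $\varphi(q)$, costs $O(\eta^{3/2})$. Finally, $\eta^{3/2}+1/m\le C\varepsilon\eta$. ∎

**Theorem 4.3 (Regret of the split portfolio).** *Let the law belong to $\mathcal P$, assume (2), and set*
$$
\Phi=\mathbb E\Big[\xi^2\frac{q}{(1+q)^2}\Big],\qquad b=\mathbb E\Big[\xi\,\Pi X\,\frac{q}{1+q}\Big].
$$

*(a) (Formula.) There is a vector $b_m=b+O(\varepsilon\eta)$, equal to zero when $X$ is spherically symmetric, such that*
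$$
\Big|\mathbb E\,\ell(\widehat w_K)-\frac\Phi K-|b_m|^2\Big|\le C\varepsilon\Big(\frac\eta K+|b_m|^2\Big).
$$

*(b) (Uniform bound.) $\ \mathbb E\,\ell(\widehat w_K)\le C(\eta/K+\eta^2)$.*

*(c) (Deviations.) For $t\ge1$, with probability at least $1-2e^{-t}-Ke^{-cm}$,*
$$
\ell(\widehat w_K)\le C(\eta+t/K)^2.
$$

*(d) (Constraints.) With the same probability, the following holds simultaneously for all nonempty closed convex sets of portfolios. The minimiser of $x^\top H_Kx$ over the set has relative regret at most $C(\eta+(t+\log p)/K)^2$ against the best portfolio in the set.*

*Proof.* Let $S_k$ be the matrix $S$ for block $k$, and let $G_k=\{S_k\succeq c_0I\}$. On $G_k$, the Schur complement formula shows that $Q_k$ exists and is the lower-right $p\times p$ block of $S_k^{-1}$. Define
$$
\delta_k=(Q_k-I)u\ \text{ on }G_k,\qquad\delta_k=0\ \text{ otherwise},\qquad b_m=\Pi\,\mathbb E\delta_1.
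$$
The $\delta_k$ are independent, identically distributed and bounded by $C$. Under spherical symmetry, $\mathbb E[(Q_1-I);G_1]$ commutes with all orthogonal matrices, so $b_m=0$.

Let $\tilde u=(0,u)$ and $e=(R-I)\tilde u$, with $R$ computed from the first block. The last $p$ coordinates of $e$ differ from $\delta_1$ by $O(1/m)$ on $G_1$, and by at most $1+m$ otherwise. The difference is therefore $O(1/m)$ in $L^4$. Lemma 4.2 gives
$$
|\mathbb E\delta_1|\le C\eta,\quad b_m=b+O(\varepsilon\eta),\quad\mathbb E|\delta_1|^2\le C\eta,\quad\mathbb E|\delta_1|^4\le C\varepsilon^2\eta.\tag{9}
$$
The last bound uses $\mathbb E|e|^4=\operatorname{Var}|e|^2+(\mathbb E|e|^2)^2$.

The components of $e$ along $(1,0)$ and $\tilde u$ have mean $O(\eta)$ and variance $O(\varepsilon^2\eta)$. Removing them gives
$$
\mathbb E|\Pi\delta_1|^2=\tilde u^\top D\tilde u+O(\varepsilon\eta)=\Phi+O(\varepsilon\eta).\tag{10}
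$$

**(a)** Let $\bar\delta=K^{-1}\sum_k\delta_k$ and $v=\bar\delta-\mathbb E\delta_1$. Independence and (9) give $\mathbb E|v|^2\le C\eta/K$ and
$$
\mathbb E|v|^4\le C\big(\varepsilon^2\eta/K^3+\eta^2/K^2\big)\le C\varepsilon^2\eta/K.
$$
Hence $\mathbb E|v|^3\le C\varepsilon\eta/K$. By (9) and (10),
$$
\mathbb E|\Pi\bar\delta|^2=\frac{\mathbb E|\Pi\delta_1|^2}{K}+\Big(1-\frac1K\Big)|b_m|^2=\frac\Phi K+|b_m|^2+O(\varepsilon\eta/K).
$$

On $G=\bigcap_kG_k$, equation (3) says that $\ell(\widehat w_K)=|\Pi\bar\delta|^2/|u+\bar\delta|^2$. Since $\ell$ and $\bar\delta$ are bounded,
$$
\mathbb E\big|\ell(\widehat w_K)-|\Pi\bar\delta|^2\big|\le C\,\mathbb E\big[|\Pi\bar\delta|^2|\bar\delta|\big]+C\,\mathbb P(|\bar\delta|>\tfrac12)+C\,\mathbb P(G^c).
$$
The first expectation on the right is at most
$$
2\,\mathbb E\big[(|b_m|^2+|v|^2)(C\eta+|v|)\big]\le C\varepsilon(|b_m|^2+\eta/K).
$$
For large $C_0$ we have $|\mathbb E\delta_1|\le1/4$, so the first probability is at most $64\,\mathbb E|v|^3$. Finally, $\mathbb P(G^c)\le Ke^{-cm}\le C\varepsilon\eta/K$, by (2) and $\varepsilon\eta\ge m^{-3/2}$.

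**(b)** This follows from (a), since $\Phi$ and $|b_m|$ are $O(\eta)$.

**(c)** We use Bernstein's inequality in Hilbert space (Pinelis 1994). It concerns $K$ independent centred vectors with norm at most $M$ and mean square at most $\sigma^2$. With probability at least $1-2e^{-t}$, their mean has norm $O(\sigma\sqrt{t/K}+Mt/K)$. By (9), this gives $|\bar\delta|\le C(\eta+t/K)$. Apply (3) on $G$.

**(d)** The first and third bounds in (9) hold with any unit vector in place of $u$. So the bounded matrices $M_k=(Q_k-I)\mathbf 1_{G_k}$ satisfy $\|\mathbb EM_k\|+\|\mathbb EM_k^2\|\le C\eta$. The inequality just quoted holds for symmetric matrices, with $\sigma^2\ge\|\mathbb EM_k^2\|$ and with $t+\log p$ in place of $t$ in the bound (Tropp 2012). With the stated probability, therefore,
$$
\varrho:=\|\bar Q-I\|\le C\big(\eta+(t+\log p)/K\big).
$$

We may assume $\varrho\le1/2$. Then $\bar Q^{-1}\succeq\frac23I$ and $\|\bar Q^{-1}-I\|\le2\varrho$. Let $y$ and $y+\Delta$ be the images under $\Sigma^{1/2}$ of the true and estimated constrained optima. Convexity gives $y^\top\Delta\ge0$, so the excess variance $\mathcal R=2y^\top\Delta+|\Delta|^2$ is at least $|\Delta|^2$. Optimality of $y+\Delta$ gives
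$$
0\ge2\Delta^\top\bar Q^{-1}y+\Delta^\top\bar Q^{-1}\Delta\ge\tfrac23\mathcal R-4\varrho|y|\sqrt{\mathcal R}.
$$
Hence $\mathcal R\le36\varrho^2|y|^2$. ∎

*Remark 1.* The linear approximation would give the variance term $\mathbb E[\xi^2|\Pi X|^2]/n$. This does not depend on $K$ and may be infinite. In the formula, an observation is damped by the factor $1/(1+q)$, which matters once its squared Mahalanobis length reaches the window length. Shorter windows damp more observations. This lowers the variance and introduces the bias $b$.

## 5 The cost of pooling

The lower bounds use regression coordinates. Let $d=p-1$, and let the columns of $U\in\mathbb R^{p\times d}$ be an orthonormal basis of $\mathbf 1^\perp$. Write
$$
r=y\,\mathbf 1/\sqrt p-UZ,\qquad x=\mathbf 1/p+U\beta/\sqrt p.\tag{11}
$$
The map $(y,Z)\mapsto r$ is orthogonal. Portfolios correspond to vectors $\beta\in\mathbb R^d$, and $\sqrt p\,x^\top r=y-\beta^\top Z$.

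We use two elementary facts.

**(F1)** Every Gaussian vector $W$, centred or not, has $\mathbb E|W|^4\le3(\mathbb E|W|^2)^2$. By Paley–Zygmund, $\mathbb P(|W|^2\ge\frac12\mathbb E|W|^2)\ge1/12$.

**(F2)** Consider a mixture of centred normal variables with total variance at least $\omega^2/3$. Suppose one component has probability $\alpha$ and variance at most $\alpha^{-2/\kappa}\omega^2$, while the others have variance at most $\omega^2$. Its absolute $\kappa$th moment is at most $2\cdot3^{\kappa/4}\omega^\kappa$. The ratio of its $L^\kappa$ and $L^2$ norms is therefore at most $2^{1/2}3^{3/4}<4$, and it satisfies the tail bound in (1).

**Theorem 5.1 (Barrier for pooled rules).** *Let $n\ge C_0p$ and $\nu=p(p/n)^\gamma$. There is an absolute constant $C_*$ with the following property. For every pooled rule $\widehat x$, some law in $\mathcal P$ with mean zero and $\operatorname{cond}(\Sigma)\le C_*$ satisfies*
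$$
\mathbb P\Big(\ell(\widehat x)\ge c\,\frac{\max\{1,\nu\}}p\Big)\ge c\min\{1,\nu\}.\tag{12}
$$
*Consequently,*
$$
\inf_{\widehat x\ \mathrm{pooled}}\ \sup_{\mathcal P}\mathbb E\,\ell(\widehat x)\asymp\sup_{\mathcal P}\mathbb E\,\ell(\widehat w_1)\asymp(p/n)^{(\kappa-2)/2}.
$$

*Proof.* The consequence follows from (12) and Theorem 4.3(b) with $K=1$. We prove (12).

**Step 1: the laws.** Let $\alpha=(d/n)^{\kappa/2}$ and $s=\alpha^{-1/\kappa}=\sqrt{n/d}$. Let $g\in\mathbb R$ and $\mathbf g\in\mathbb R^d$ be independent standard Gaussians. For $\theta\in\mathbb R^d$ and $\sigma\ge1$, put $y=\theta^\top Z+e$, where
$$
(e,Z)=\begin{cases}(\sigma g,0)&\text{with probability }(1-\alpha)/2\quad\text{(type I)},\\(0,\mathbf g)&\text{with probability }(1-\alpha)/2\quad\text{(type II)},\\s(g,\mathbf g)&\text{with probability }\alpha\quad\text{(type III)}.\end{cases}
$$
Fact (F2) applies to $ae+v^\top Z$ with $\omega^2=a^2\sigma^2+|v|^2$, so the law belongs to $\mathcal P$.

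Give $\theta$ the prior $N(0,I/d)$, and give $\sigma^2$ an independent uniform prior on $[1,M]$. The absolute constant $M$ is chosen in Step 4. The covariance of $(e,Z)$ is diagonal, with entries in $[1/3,M+1]$. Therefore
$$
\ell(x)\ge c\min\{1,|\beta-\theta|^2\},\qquad\operatorname{cond}(\Sigma)\le3(M+1)(1+|\theta|)^4.\tag{13}
$$

**Step 2: the design.** The number $N$ of type III observations is binomial, with mean $\nu_0=d(d/n)^\gamma\in[\nu/4,\nu]$. Paley–Zygmund gives $\mathbb P(N>\nu_0/2)\ge\min\{1,\nu_0\}/8$. Markov's inequality gives $\mathbb P(N>16d)\le\min\{1,\nu_0\}/16$. Given $N\le16d$, types I and II each occur at least $n/3$ times with probability at least $1/2$.

Condition on such types, and put $A=\sum_iZ_iZ_i^\top$ and $A'=\sum_{\mathrm{III}}Z_iZ_i^\top$. With probability at least $1/24$, and with absolute constants,
$$
cnI\preceq A\preceq CnI,\qquad\Big|\sum_iZ_i\Big|^2\le Cnd,\qquad\operatorname{tr}A'\ge s^2Nd/2.\tag{14}
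$$
Indeed, the last event has probability at least $1/12$ by (F1). The second has probability at least $0.99$ by Markov's inequality, since $s^2N\le16n$. For the first, the singular values of a $k\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$. Applying this separately to types II and III gives probability at least $0.99$.

With probability at least $c\min\{1,\nu\}$, then, the types and the $Z_i$ satisfy all these conditions, and $N\ge\max\{1,\nu_0/2\}$. This event is independent of $(\theta,\sigma)$. Fix such types and $Z_i$ for the rest of the proof.

**Step 3: what the rule observes.** A pooled rule is now a function $\widehat\beta(\theta+\Delta,T)$ of
$$
A^{-1}\sum_iy_iZ_i=\theta+\Delta\qquad\text{and}\qquad T=\Big(\frac1{\sqrt n}\sum_iy_i,\ \frac1n\sum_iy_i^2\Big).
$$
Here $\Delta\sim N(0,\Omega)$ is independent of $\theta$, with $\Omega=s^2A^{-1}A'A^{-1}$. By (14),
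$$
\Omega\preceq s^2A^{-1}\preceq(C/d)I,\qquad\operatorname{tr}\Omega\ge cN/d.
$$
Given $\theta+\Delta$, the vector $\theta$ is Gaussian with covariance $\Omega(I+d\Omega)^{-1}\succeq c\Omega$. By (F1), for each *fixed* $t\in\mathbb R^2$,
$$
\mathbb P\big(|\widehat\beta(\theta+\Delta,t)-\theta|^2\ge cN/d\big)\ge1/12.\tag{15}
$$

**Step 4: the statistic $T$ cannot remove this error.** Write $T=T_{\mathrm I}+T'$, where $T_{\mathrm I}$ is the contribution of type I. It is independent of $(\theta,\Delta,T')$. By (14), the sums over types II and III satisfy
$$
\mathbb E\sum y_i^2=\frac{\operatorname{tr}A}{d}+s^2N\le Cn,\qquad\mathbb E\Big(\sum y_i\Big)^2=\frac{|\sum Z_i|^2}{d}+s^2N\le Cn.
$$
So, for an absolute $M_0$, the event $\mathcal E=\{|\theta|\le M_0,\ |T'|\le M_0\}$ has probability at least $23/24$.

Let $n_1\ge n/3$ be the number of type I observations. Given $\sigma$, the first coordinate $t_1$ of $T_{\mathrm I}$ is $N(0,\sigma^2n_1/n)$. The second is $t_2=t_1^2/n_1+\sigma^2J$, where $J\sim\chi^2_{n_1-1}/n$ is independent of $(\sigma,t_1)$. We have $J\in[1/4,2]$ with probability at least $1/2$.

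Given $J$, the density of $T_{\mathrm I}$ is
$$
\frac{f_{\sigma^2n_1/n}(t_1)}{(M-1)J}\qquad\text{whenever}\quad\sigma^2:=\frac{t_2-t_1^2/n_1}{J}\in[1,M],
$$
where $f_a$ is the $N(0,a)$ density. Choose $t_0=M_0+(M_0+1)^2+2$ and $M=4(t_0+M_0+1)$. The density of $T_{\mathrm I}$ is then at least an absolute $c_1>0$ on
$$
[-M_0,M_0+1]\times[t_0-M_0,t_0+M_0+1].
$$

It follows that, given $(\theta,\Delta,T')$ in $\mathcal E$, the density of $T$ is at least $c_1$ on the unit square $[0,1]\times[t_0,t_0+1]$. Integrating (15) over this square gives
$$
\mathbb P\big(\mathcal E,\ |\widehat\beta(\theta+\Delta,T)-\theta|^2\ge cN/d\big)\ge c_1\Big(\frac1{12}-\frac1{24}\Big).
$$
Now undo the conditioning of Step 2 and apply (13). The resulting bound holds on average over the prior, so it holds for some $(\theta,\sigma)$ with $|\theta|\le M_0$. This proves (12). ∎

**Theorem 5.2 (Averaging is minimax optimal).** *Let $n\ge Cp$ and $K_*=\lfloor(n/p)^{1-2/\kappa}\rfloor$. Then*
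$$
\sup_{\mathcal P}\mathbb E\,\ell(\widehat w_{K_*})\asymp\inf_{\widehat x}\ \sup_{\mathcal P}\mathbb E\,\ell(\widehat x)\asymp(p/n)^{2(\kappa-2)/\kappa},
$$
*where the infimum is over all measurable portfolio rules.*

*Proof.* Here $m\asymp p(n/p)^{2/\kappa}$, so (2) holds, and $\eta\asymp1/K_*\asymp(p/n)^{1-2/\kappa}$. Theorem 4.3(b) gives the upper bound.

For the lower bound we use Assouad's method. Let $\alpha=d/n$, $s=\alpha^{-1/\kappa}$ and $\theta\in\{\pm1/(2\sqrt d)\}^d$. In (11), take
$$
(y,Z)\sim(1-\alpha)N(0,I)+\alpha\,N\Big(0,\ s^2\begin{pmatrix}1&\theta^\top\\\theta&I\end{pmatrix}\Big).
$$
Fact (F2) applies to every unit linear functional with $\omega^2=3/2$, so these laws belong to $\mathcal P$.

Put $\lambda=\alpha s^2/(1-\alpha+\alpha s^2)$, which lies in $[\frac12\alpha^{1-2/\kappa},1]$. The variance of $y-\beta^\top Z$ is proportional to $1-\lambda^2/4+|\beta-\lambda\theta|^2$. If $\beta_j\theta_j\le0$ for $k$ coordinates, it follows that $\ell\ge\lambda^2k/(5d)$.

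In the rare component, $y\mid Z\sim N(\theta^\top Z,3s^2/4)$. Flipping one sign of $\theta$ thus gives Kullback–Leibler divergence $2/(3d)$ in that component. By convexity, the divergence between the full samples is at most $2n\alpha/(3d)=2/3$. Pinsker's inequality bounds their total variation distance by $3/5$.

Under the uniform prior on $\theta$, each sign is therefore missed with probability at least $1/5$. The average regret is at least $\lambda^2/25$. ∎

*Remark 2.* When $p\ge n^{1-2/\kappa}$, we have $\nu\ge1$ in (12). The pooled barrier then holds with constant probability, so the separation also holds in probability.

*Remark 3.* The barrier can be beaten without knowing $\kappa$. With $K=\lfloor(n/p)^{1/3}\rfloor$, Theorem 4.3(b) gives
$$
\mathbb E\,\ell(\widehat w_K)\le C\big[(p/n)^{(\kappa-1)/3}+(p/n)^{2(\kappa-2)/3}\big].
$$
Both exponents exceed $(\kappa-2)/2$ for every $\kappa\in(2,4)$. At $\kappa=3$ this choice is minimax optimal.

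## 6 Application: Student and skew-$t$ returns

### 6.1 Generative model

Fonseca (2026) takes $r=F/\sqrt W$, with $F_i=\delta|Z_i|+\sqrt{1-\delta^2}\,Z_i$ and $|\delta|<1$. Here $Z\sim N(0,\Xi)$ and $W\sim\chi^2_\kappa/\kappa$ are independent. This model satisfies (1) with $L$ depending only on $\kappa$, $\delta$ and $\operatorname{cond}(\Xi)$, so Theorem 4.3 applies to it in every dimension.

To see this, note that the even and odd parts of $x^\top F$ are uncorrelated. Hence $\operatorname{Var}(x^\top F)\ge(1-\delta^2)x^\top\Xi x$. Gaussian concentration bounds the centred $L^4$ norm of $x^\top F$ by $C|x|\|\Xi\|^{1/2}$. Also,
$$
\operatorname{Var}(x^\top r)=\mathbb E[W^{-1}]\operatorname{Var}(x^\top F)+\operatorname{Var}(W^{-1/2})(\mathbb Ex^\top F)^2.
$$
So $\|x^\top F\|_{L^4}$ and $|\mathbb Ex^\top r|$ are at most a constant times the standard deviation of $x^\top r$. Conditioning on $F$ and using $\mathbb P(W^{-1/2}>t)\le Ct^{-\kappa}$ gives (1).

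The case $\delta=0$ is the multivariate Student law. There $X=\sqrt\tau\,\mathbf g$, with $\mathbf g\sim N(0,I_p)$ independent of $\tau$ and $\gamma/\tau\sim\mathrm{Gamma}(1+\gamma,1)$. Therefore
$$
\mathbb P(\tau>t)\le\frac{(\gamma/t)^{1+\gamma}}{\Gamma(2+\gamma)},\tag{16}
$$
with asymptotic equality as $t\to\infty$. In particular, (1) holds with $L=2$ for every mean and covariance.

### 6.2 Exact constants

**Proposition 6.1 (Student returns).** *Let $c_\kappa=(\kappa/2-1)^{\kappa/2}\,\Gamma(2-\kappa/2)$, and let $p\to\infty$.*

*(i) If $n=Km$, $p/m\to0$ and (2) holds, then for every Student law with $\kappa$ degrees of freedom,*
$$
\mathbb E\,\ell(\widehat w_K)=(c_\kappa+o(1))\,K^{-(4-\kappa)/2}\,(p/n)^{(\kappa-2)/2}.
$$

*(ii) If $p/n\to0$, then, with the supremum over all such Student laws,*
$$
\inf_{\widehat x\ \mathrm{pooled}}\ \sup\ \mathbb E\,\ell(\widehat x)=(c_\kappa+o(1))\,(p/n)^{(\kappa-2)/2}.
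$$

*Proof.* **(i)** In Theorem 4.3(a), $b_m=0$ and $\varepsilon\to0$. It suffices to show that $\Phi\sim c_\kappa\eta$. Put $q'=|X|^2/m=\tau\chi_p^2/m$. Since $\varphi$ is 1-Lipschitz and $X$ is spherical,
$$
\Phi=\frac1p\,\mathbb E\big[|X|^2\varphi(q')\big]+O(1/m)=\frac mp\,\mathbb E\,h(q')^2+o(\eta).
$$
The ratio $\chi^2_p/p$ tends to one in $L^2$. By (16), $(m/p)^{1+\gamma}\,\mathbb P(q'>t)$ therefore converges to $(\gamma/t)^{1+\gamma}/\Gamma(2+\gamma)$, and it is at most $Ct^{-1-\gamma}$. Dominated convergence gives
$$
\frac\Phi\eta\to\frac{\gamma^{1+\gamma}}{\Gamma(2+\gamma)}\int_0^\infty\frac{2t^{-\gamma}}{(1+t)^3}\,dt=\gamma^{1+\gamma}\,\Gamma(1-\gamma)=c_\kappa.
$$

**(ii)** The upper bound is (i) with $K=1$. For the lower bound we use the classical Hunt–Stein device of averaging over translations.

In (11), let $y=\theta_0+\theta^\top Z+e$, where $(e,Z)$ is a standardised Student vector. Then $\ell=h(|\beta-\theta|^2)$. Least squares of $y$ on $(1,Z)$ returns $(\theta_0,\theta)+(\Delta_0,\Delta)$. The error $(\Delta_0,\Delta)$ does not depend on the parameters, and the plug-in has regret $\ell_1=h(|\Delta|^2)$.

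Let $\mathcal A$ consist of the $Z_i$ and the residual sum of squares. It too does not depend on the parameters. Reversing the signs of all the $e_i$ shows that $(\mathcal A,\Delta)$ and $(\mathcal A,-\Delta)$ have the same law.

The sample mean and covariance are functions of $\mathcal A$ and the fitted coefficients. Every pooled rule therefore satisfies, for some function $f$,
$$
\widehat\beta-\theta=\Delta+f(\mathcal A,\theta_0+\Delta_0,\theta+\Delta).
$$
Average its risk over $(\theta_0,\theta)\in[-M,M]^p$. Change variables to the fitted coefficients and use bounded convergence. As $M\to\infty$, this average differs by $o(1)$ from the average over $t\in[-M,M]^p$ of $\mathbb E\,h(|\Delta+f(\mathcal A,t)|^2)$.

For each $t$, symmetry and the subadditivity of $h$ give
$$
\mathbb E\,h(|\Delta+f|^2)=\tfrac12\mathbb E\big[h(|\Delta+f|^2)+h(|\Delta-f|^2)\big]\ge\tfrac12\mathbb E\,h(2|\Delta|^2)\ge\mathbb E\ell_1-\mathbb E\ell_1^2.
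$$
By (3) and (9) with $m=n$, we have $\mathbb E\ell_1^2\le C\varepsilon^2\eta+e^{-cn}=o(\eta)$. Part (i) completes the proof. ∎

*Remark 4.* At $\kappa=3$ the regret is asymptotic to $\sqrt{\pi p/(8nK)}$, so four sub-periods halve it. Student returns produce no bias, and the windows can be as short as (2) allows. With $m=\lceil C_0(p+\log n)\rceil\le n$, Theorem 4.3(a) gives regret $O((p+\log n)/n)$. For $p\ge\log n$, this is the order obtained under Gaussian returns.

## 7 Discussion and relation to prior work

**Decision geometry.** The linear description in Fonseca (2026) is accurate for small covariance errors. Below four moments, expected regret is driven by observations with $q$ of order one. Each of them changes the whitened sample covariance by order one in some direction. The linear description does not cover these observations, and two rules that agree to first order can treat them very differently.

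**Covariance cleaning.** Theorem 5.1 covers nonlinear shrinkage (Ledoit and Wolf 2012), factor fits to the sample covariance, and any learned map that takes this matrix as input. It does not cover methods that return to individual observations, such as Tyler's (1987) estimator or the robust portfolio of Härdle et al. (2023). In the worst case, an optimal rule must use information that pooling discards. Theorem 5.2 shows that $K_*$ portfolios and their in-sample variances retain enough of it.

**Distributed regression.** Through (11), the split portfolio is an average of least-squares fits, weighted by their inverse residual sums of squares. Theorems 5.1 and 5.2 thus give a class of regression problems in which one round of averaging is minimax optimal and full-sample least squares is polynomially worse.

**Practical implications.** The rule needs only an existing minimum-variance optimiser. Empirical tail indices of stock returns are often close to three (Gopikrishnan et al. 1998), where the theory suggests about $(n/p)^{1/3}$ sub-periods. Each sub-period must still be long compared with the number of assets.

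**Limitations.** We assume independent, identically distributed returns, which excludes volatility clustering. The constants $C_0$ and $C_*$ are not optimised, and we report no simulations. The optimal $K$ depends on $\kappa$, although Remark 3 improves the rate without it. The bound under constraints carries a $\log p$ term that may be unnecessary.

## 8 Conclusion

For tail index $\kappa\in(2,4)$, the order of averaging and optimising determines the worst-case rate of GMVP regret. Pooling first gives $(p/n)^{(\kappa-2)/2}$ at best, whatever is done with the pooled matrix afterwards. Optimising first, over windows of suitable length, gives the minimax rate $(p/n)^{2(\kappa-2)/\kappa}$. It remains open whether the separation persists under serial dependence.
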